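# A Short Proof of Indexability for Two-State Demand Response Loads

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Taylor and Mathieu modeled demand response as a discounted restless bandit in which each load is a two-state Markov process whose state is revealed only on deployment. Their main theorem is that, under four inequalities on the transition probabilities, every load is indexable.**

**We give a short proof of this theorem. A change of variable turns the single-load problem into a deterministic stopping problem, and uniqueness of the solution to the dynamic program forces the change of variable to be monotone. The proof needs neither a threshold lemma nor a closed form for the index, and it has no case distinctions.**

**The argument holds for all transition probabilities and every discount factor below one. We also recover the closed-form index and extend indexability to arbitrary state- and action-dependent rewards, which covers all discounted two-state collapsing bandits.**

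## I. INTRODUCTION

The manager of a demand response program often learns whether a load can reduce its consumption only by asking it to do so. Each deployment therefore yields capacity, yields information, and alters the load's future availability. Taylor and Mathieu [1] captured these effects in a restless bandit model [2] and proposed ranking loads by their Whittle indices. The ranking is well defined if each load is *indexable*, meaning that a larger subsidy for resting never turns a decision to rest into a decision to deploy. This property is Theorem 1 of [1]. (See also the journal version [3]; our comparisons are with the conference text.)

Indexability is usually established by first solving the single-load problem. One shows that threshold policies are optimal, evaluates them, and checks that the threshold and the subsidy move together. This is the route of [1], which builds on the work of Le Ny, Dahleh, and Feron [4] and of Liu and Zhao [5] on transitions that do not depend on the action. Niño-Mora's verification theorem [6] replaces these steps with three conditions on the performance of threshold policies, and was recently applied to a belief model in which activation resets the state [7]. When the state after activation is independent of the state before it, a short general argument is available [8], but the loads of [1] need not have this property. For the closely related *collapsing bandits*, Mate et al. [9] proved indexability when single-threshold policies are optimal, and conjectured that policies with two thresholds are never optimal. Recent results for three states also impose conditions on the parameters [10].

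We proceed in the opposite direction. We start from a deterministic stopping problem with a charge $r$ and find the subsidy $W(r)$ at which its rescaled value solves the load's dynamic program. The charge can be read off from that solution, and the solution is unique, so $W$ is injective. A continuous injection of the real line is monotone, and indexability follows.

Viewing a policy as a wait followed by an activation is familiar from [1] and [5]. Calibration against a one-parameter family of stopping problems is classical in the theory of the Gittins index [11], [12]. To our knowledge, the change of variable $W$ and the derivation of its monotonicity from uniqueness are new.

This paper contributes:

- a proof of Theorem 1 of [1] whose only tools are the discounted dynamic programming equation and the intermediate value theorem,
- removal of all of that theorem's assumptions on the transition probabilities, with one index formula valid throughout, and
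- indexability and single-threshold optimality in the same discounted two-state model with arbitrary rewards.

Section II recalls the model. Section III-B contains the entire proof of indexability, and Section III-C evaluates the index. Section IV compares the proof with earlier ones and treats general rewards, and Section V notes the limits of the method.

## II. LOAD MODELING

We use the model and notation of [1]. There are $n$ loads, of which $m$ are deployed (*active*) at each stage while the rest are *passive*. Load $i$ has capacity $c_i>0$ and is either available or unavailable. It earns $c_i$ when it is both active and available, and nothing otherwise. Earnings are discounted by a factor $\alpha\in[0,1)$.

Fix one load and omit its subscript. Its probability of being available at the next stage is as follows.

| | now unavailable | now available |
|---|---|---|
| active | $\psi$ | $\gamma$ |
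| passive | $\rho$ | $\beta$ |

The manager observes the current state exactly when the load is active, and observes nothing when it is passive. The conditional probability $y\in[0,1]$ that the load is available thus moves to

$$
\begin{cases}
\gamma \text{ with probability } y,\ \ \psi \text{ with probability } 1-y, & \text{if active},\\
\phi y:=\rho+(\beta-\rho)y, & \text{if passive}.
\end{cases}\tag{1}
$$

We write $\phi^k$ for the $k$th iterate of $\phi$. The map $\phi$ sends $[0,1]$ into itself and satisfies $|\phi y-\phi y'|\le|y-y'|$.

*Remark 1 (Assumptions):* In [1] it is assumed that

$$
\psi\le\gamma,\qquad \psi\le\rho,\qquad \rho<\beta,\qquad \gamma\le\chi:=\frac{\rho}{1-(\beta-\rho)}.\tag{2}
$$

Here $\psi,\gamma,\rho,\beta$ are arbitrary numbers in $[0,1]$. We use (2) only to compare our index formula with that of [1].

## III. INDEX POLICY

### A. Restless bandit relaxation

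Whittle's relaxation [2] imposes the budget of $m$ loads only on discounted average. Dualizing this constraint separates the loads, with the multiplier acting as a subsidy $\theta\in\mathbb R$ for each passive stage. We normalize $c=1$. The passive, active, and optimal values of a single load satisfy

$$J^p(y,\theta)=\theta+\alpha J(\phi y,\theta),\tag{3}$$

$$J^a(y,\theta)=y+\alpha\big(yJ(\gamma,\theta)+(1-y)J(\psi,\theta)\big),\tag{4}$$

$$J(y,\theta)=\max\{J^p(y,\theta),J^a(y,\theta)\}.\tag{5}$$

This is the standard dynamic program for a discounted problem with bounded rewards [13]. For each $\theta$, the value $J(\cdot,\theta)$ is its only bounded solution, because the supremum distance $\delta$ between two bounded solutions obeys $\delta\le\alpha\delta$.

Let $I(\theta)=\{y\in[0,1]: J^p(y,\theta)\ge J^a(y,\theta)\}$ be the set of beliefs at which passivity is optimal.

*Definition 1:* The load is *indexable* if $I(\theta)\subseteq I(\theta')$ whenever $\theta\le\theta'$, with $I(\theta)=\emptyset$ for all sufficiently negative $\theta$ and $I(\theta)=[0,1]$ for all sufficiently large $\theta$.

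### B. Indexability

Imagine that the load may be deployed just once, for a charge $r\in\mathbb R$. The value of this opportunity is

$$
h(y,r)=\sup_{k\ge0}\ \alpha^k(\phi^ky-r),\tag{6}
$$

where $\alpha^0=1$. Clearly $|h(y,r)|\le1+|r|$. Separating the term $k=0$ gives

$$
h(y,r)=\max\{\alpha h(\phi y,r),\ y-r\}.\tag{7}
$$

Each term in (6) is 1-Lipschitz in $y$ and in $r$, so

$$
|h(y,r)-h(y',r')|\le|y-y'|+|r-r'|.\tag{8}
$$

Define

$$
d(r)=1+\alpha h(\psi,r)-\alpha h(\gamma,r),\qquad
W(r)=\frac{r+\alpha h(\psi,r)}{d(r)}.\tag{9}
$$

By (8), $0<1-\alpha\le d(r)\le1+\alpha$.

*Lemma 1:* Let $r\in\mathbb R$ and $\theta=W(r)$. For all $y\in[0,1]$,

$$
J^p(y,\theta)=\frac{\theta}{1-\alpha}+\frac{\alpha h(\phi y,r)}{d(r)},\qquad
J^a(y,\theta)=\frac{\theta}{1-\alpha}+\frac{y-r}{d(r)}.\tag{10}
$$

*Proof:* Write $d=d(r)$ and put $V(y)=\theta/(1-\alpha)+h(y,r)/d$. Substituting $V$ for $J(\cdot,\theta)$ on the right of (3) gives the first expression in (10). By (9),

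$$
\alpha h(\psi,r)=\theta d-r,\qquad \alpha h(\gamma,r)-\alpha h(\psi,r)=1-d,
$$

so the same substitution in (4) gives

$$
y+\frac{\alpha\theta}{1-\alpha}+\frac{\theta d-r+y(1-d)}{d}=\frac{\theta}{1-\alpha}+\frac{y-r}{d},
$$

which is the second. By (7) and $d>0$, the larger of the two expressions is $V(y)$. Hence $V$ is a bounded solution of (3)–(5), and $V=J(\cdot,\theta)$. ■

*Lemma 2:* $W$ is a continuous, strictly increasing bijection of $\mathbb R$.

*Proof:* Suppose $W(r)=W(r')$. Lemma 1 then gives two expressions for the same active value, so

$$
\frac{y-r}{d(r)}=\frac{y-r'}{d(r')}\qquad\text{for all }y\in[0,1].
$$

Comparing slopes and then intercepts yields $r=r'$. Thus $W$ is injective. It is continuous by (8), and hence strictly monotone by the intermediate value theorem. Finally, $|\alpha h(\psi,r)|\le\alpha(1+|r|)$ and the bounds on $d$ show that $W(r)\to\pm\infty$ as $r\to\pm\infty$. ■

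We may therefore vary the charge in place of the subsidy. By Lemma 1,

$$
J^p(y,W(r))-J^a(y,W(r))=\frac{g(y,r)}{d(r)},\qquad g(y,r):=r-y+\alpha h(\phi y,r).\tag{11}
$$

The last term of $g$ is $\alpha$-Lipschitz in each variable by (8). Consequently $g$ is continuous, increases in $r$, and decreases in $y$, in both cases at rate at least $1-\alpha$. In particular, $g(y,\cdot)$ has exactly one zero, which we call $r_y$. The load's index is

$$
\theta^*(y)=W(r_y).\tag{12}
$$

*Theorem 1:* For all $\psi,\gamma,\rho,\beta\in[0,1]$ and $\alpha\in[0,1)$, the load is indexable. Moreover, $J^p(y,\theta)-J^a(y,\theta)$ has the same sign as $\theta-\theta^*(y)$, and $\theta^*$ is continuous and strictly increasing.

*Proof:* By Lemma 2, any subsidy can be written as $\theta=W(r)$. By (11), $J^p-J^a$ has the sign of $r-r_y$, which by Lemma 2 is the sign of $\theta-\theta^*(y)$. Hence

$$
I(\theta)=\{y\in[0,1]:\theta^*(y)\le\theta\},
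$$

and this set grows with $\theta$.

If $y<y'$, then $g(y',r_y)<g(y,r_y)=0$, so $r_y<r_{y'}$. Also,

$$
(1-\alpha)(r_{y'}-r_y)\le -g(y',r_y)=g(y,r_y)-g(y',r_y)\le(1+\alpha)(y'-y).
$$

Thus $r_y$, and with it $\theta^*(y)$, is continuous and strictly increasing in $y$. It follows that $I(\theta)$ is empty for $\theta<\theta^*(0)$ and equals $[0,1]$ for $\theta\ge\theta^*(1)$. ■

*Remark 2 (Thresholds):* Theorem 1 shows that every nonempty $I(\theta)$ is a closed interval containing zero. The threshold structure on which the proof in [1] rests is here a consequence.

### C. Policy

The proof of indexability is complete. To implement the policy, we now evaluate (12). Fix $y$, and for $z\in[0,1]$ let

$$
\tau(z)=\min\{k\ge0:\phi^kz\ge y\},\qquad \tau_1=\tau(\psi),\qquad \tau_2=\tau(\gamma).
$$

We set $\min\emptyset=\infty$, and any term with a factor $\alpha^\infty$ is read as zero.

*Corollary 1:* For all parameters allowed in Theorem 1,

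$$
r_y=\begin{cases}\dfrac{y-\alpha\phi y}{1-\alpha}, & \phi y>y,\\[2mm] y, & \phi y\le y,\end{cases}\tag{13}
$$

and

$$
\theta^*(y)=\frac{r_y+\alpha^{\tau_1+1}(\phi^{\tau_1}\psi-r_y)}{1+\alpha^{\tau_1+1}(\phi^{\tau_1}\psi-r_y)-\alpha^{\tau_2+1}(\phi^{\tau_2}\gamma-r_y)}.\tag{14}
$$

*Proof:* Since $g(z,r_y)$ has the sign of $y-z$, (7) gives $h(z,r_y)=z-r_y$ for $z\ge y$ and $h(z,r_y)=\alpha h(\phi z,r_y)$ for $z<y$. Iterating, and using the boundedness of $h(\cdot,r_y)$ if $\tau(z)=\infty$, we find

$$
h(z,r_y)=\alpha^{\tau(z)}\big(\phi^{\tau(z)}z-r_y\big).
$$

Substitution in (9) proves (14).

If $\phi y>y$, the equation $g(y,r_y)=0$ reads $r_y-y+\alpha(\phi y-r_y)=0$, which is the first case of (13). If $\phi y\le y$, then

$$
\phi^ky-y=(\phi y-y)\sum_{j=0}^{k-1}(\beta-\rho)^j\le0\qquad\text{for all }k\ge1,
$$

because $|\beta-\rho|\le1$ makes the sum nonnegative. The terms defining $h(\phi y,y)$ are then nonpositive and tend to zero. Hence $h(\phi y,y)=0$, so $g(y,y)=0$ and $r_y=y$. ■

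Under (2) we have $0<\beta-\rho<1$ and $\phi^kz=\chi-(\beta-\rho)^k(\chi-z)$. Corollary 1 then reduces to the two cases of [1].

*1) $y<\chi$:* Here $\phi y>y$. We have $\tau(z)=0$ for $z\ge y$, and $\tau(z)=\lceil\log_{\beta-\rho}\frac{\chi-y}{\chi-z}\rceil$ for $z<y$. Multiplying the numerator and denominator of (14) by $1-\alpha$ gives

$$
\theta^*(y)=\frac{(y-\alpha\phi y)(1-\alpha^{\tau_1+1})+(1-\alpha)\alpha^{\tau_1+1}\phi^{\tau_1}\psi}
{(y-\alpha\phi y)(\alpha^{\tau_2+1}-\alpha^{\tau_1+1})+(1-\alpha)\left(1+\alpha^{\tau_1+1}\phi^{\tau_1}\psi-\alpha^{\tau_2+1}\phi^{\tau_2}\gamma\right)},
$$

which is the function $\theta^1(y)$ of [1].

*2) $y\ge\chi$:* Here $r_y=y$. The iterates of $\psi$ and $\gamma$ never exceed $\chi$, so $h(\psi,y)=h(\gamma,y)=0$ and $\theta^*(y)=y$.

Scaling the rewards by $c_i$ scales the index by $c_i$. The policy of [1] is therefore defined for arbitrary transition probabilities. At each stage:

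1) Compute $c_i\theta_i^*(y_i)$ for every load from (13) and (14).
2) Activate the $m$ loads that rank highest.
3) Revise the beliefs by (1), using the states just revealed.

As in [1], this rule is a heuristic for the problem with a hard budget. We do not claim that it is optimal there.

## IV. DISCUSSION

### A. Comparison with earlier proofs

The proof in [1] first shows by value iteration that $J$ is monotone, and then proves a threshold lemma. It next computes two crossing times, solves a linear system for $J(\psi)$ and $J(\gamma)$, and solves for the index in two regimes. Finally, it requires the resulting function, which in general has infinitely many rational pieces, to increase on each piece and to be continuous at each junction. These last verifications are left to the reader.

The proof in [5], which covers $\psi=\rho$ and $\gamma=\beta$, also passes through thresholds and closed-form values, split by the sign of $\beta-\rho$, before bounding the discounted passive time. The approach of [6], [7] needs no threshold lemma, but it relies on a general verification theorem, and one must still show that a candidate index is continuous and monotone.

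Section III-B uses none of these steps. Its main computation is the substitution in Lemma 1, and the injectivity argument of Lemma 2 replaces the analysis of the index formula.

### B. General rewards

Suppose that the reward is any real function of the current state and action. Its conditional expectations under passivity and activity are then affine functions $R^p(y)$ and $R^a(y)$. In the dynamic program, $\theta+R^p(y)$ replaces the first term of (3), and $R^a(y)$ replaces the first term of (4). We reduce this to Theorem 1 by the standard device of subtracting a potential (see, e.g., [14]).

*Corollary 2:* For all affine $R^p,R^a$, all transition probabilities, and all $\alpha\in[0,1)$, the load is indexable. Its index is continuous and is strictly increasing, strictly decreasing, or constant. In particular, for every subsidy there is an optimal policy with at most one threshold.

*Proof:* The function $U(y)=\sum_{k\ge0}\alpha^kR^p(\phi^ky)$ is affine and satisfies $U(y)=R^p(y)+\alpha U(\phi y)$. Define $\kappa$ and $\mu$ by

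$$
\kappa y+\mu=R^a(y)+\alpha\big(yU(\gamma)+(1-y)U(\psi)\big)-U(y).
$$

Subtract $U(y)+\mu/(1-\alpha)$ from the passive, active, and optimal values. This preserves the difference between the two actions, and the shifted optimal value $V$ satisfies

$$
V(y)=\max\Big\{\theta-\mu+\alpha V(\phi y),\ \ \kappa y+\alpha\big(yV(\gamma)+(1-y)V(\psi)\big)\Big\}.
$$

If $\kappa>0$, division by $\kappa$ gives (3)–(5) with subsidy $(\theta-\mu)/\kappa$. Theorem 1 applies, and the index is $\mu+\kappa\theta^*(y)$.

If $\kappa<0$, exchange the names of the two states. This replaces $y$ by $1-y$, the parameters $(\psi,\gamma,\rho,\beta)$ by $(1-\gamma,1-\psi,1-\beta,1-\rho)$, and $\kappa$ by $-\kappa$. The previous case then applies.

If $\kappa=0$, the solution is the constant $V=\max\{\theta-\mu,0\}/(1-\alpha)$. The passive value minus the active value is $\theta-\mu$, so the index is $\mu$. ■

*Remark 3 (Collapsing bandits):* The model of [9] is the case $R^p(y)=R^a(y)=y$, so every discounted two-state collapsing bandit is indexable. Conjecture 1 of [9] concerns policies that are active between two thresholds and passive on both sides. By Corollary 2, such a policy cannot be optimal from every initial belief unless $\kappa=0$ and $\theta=\mu$, in which case all policies are optimal. Apart from this tie, the conjecture holds for the discounted criterion.

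## V. CONCLUDING REMARKS

We have proved the indexability theorem of Taylor and Mathieu by trading the passivity subsidy for the charge in a one-shot stopping problem. The two parameters determine each other because the dynamic program has a unique solution, and this makes their ordering assumptions unnecessary.

The argument uses discounting, two states, and exact observation on deployment. Exact observation makes the active value affine in the belief. With two states, a nonconstant affine function is fixed up to scale by its root, which is the charge $r$. We have not treated the average reward criterion, noisy observations, or loads with more states. In the last case, the charge would have to be replaced by several parameters, and injectivity would no longer imply monotonicity.

## REFERENCES

[1] J. A. Taylor and J. L. Mathieu, "Index policies for demand response under uncertainty," in *52nd IEEE Conference on Decision and Control*, Florence, Italy, 2013.

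[2] P. Whittle, "Restless bandits: activity allocation in a changing world," *Journal of Applied Probability*, vol. 25A, pp. 287–298, 1988.

[3] J. A. Taylor and J. L. Mathieu, "Index policies for demand response," *IEEE Transactions on Power Systems*, vol. 29, no. 3, 2014.

[4] J. Le Ny, M. Dahleh, and E. Feron, "Multi-UAV dynamic routing with partial observations using restless bandit allocation indices," in *American Control Conference*, 2008, pp. 4220–4225.

[5] K. Liu and Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access," *IEEE Transactions on Information Theory*, vol. 56, no. 11, pp. 5547–5567, 2010.

[6] J. Niño-Mora, "A verification theorem for threshold-indexability of real-state discounted restless bandits," *Mathematics of Operations Research*, vol. 45, no. 2, 2020. arXiv:1902.09318.

[7] J. Niño-Mora and Á. Pellitero García, "A belief-state restless bandit model for treatment adherence: Whittle indexability via partial conservation laws," arXiv:2601.06976, 2026.

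[8] N. Akbarzadeh and A. Mahajan, "Conditions for indexability of restless bandits and an $O(K^3)$ algorithm to compute Whittle index," arXiv:2008.06111, 2020.

[9] A. Mate, J. A. Killian, H. Xu, A. Perrault, and M. Tambe, "Collapsing bandits and their application to public health interventions," in *Advances in Neural Information Processing Systems*, 2020. arXiv:2007.04432.

[10] R. Meshram, A. Krishna, and K. R. Kaza, "Whittle index policy for three state collapsing bandits," arXiv:2610.36733, 2026.

[11] P. Whittle, "Multi-armed bandits and the Gittins index," *Journal of the Royal Statistical Society, Series B*, vol. 42, no. 2, pp. 143–149, 1980.

[12] R. Weber, "On the Gittins index for multiarmed bandits," *Annals of Applied Probability*, vol. 2, no. 4, pp. 1024–1033, 1992.

[13] D. P. Bertsekas, *Dynamic Programming and Optimal Control*. Athena Scientific, 2005.

[14] A. Y. Ng, D. Harada, and S. Russell, "Policy invariance under reward transformations: theory and application to reward shaping," in *International Conference on Machine Learning*, 1999.
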